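\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of the Spectral Error Bound for
Randomized Subspace Iteration with Any Number of Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Bjarkason's bound on the
average spectral error of randomized subspace iteration with an odd number of
matrix views. The standard proof relies on a comparison theorem for Gaussian
processes and on an estimate derived from the Wishart eigenvalue density. We
use only the Cauchy--Schwarz and Jensen inequalities and two scalar Gaussian
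moments. First, some of the random vectors are used to bound a trace. Secondly,
an induction on the remaining vectors converts the trace into a spectral norm.
The resulting bound is stronger than the original. One of its two terms
disappears, the constant $\mathrm{e}$ in the other drops below $\sqrt{2\pi}$,
and a higher moment of the error is controlled. The same proof covers an even
number of views.
\end{abstract}

\section{Introduction}

Randomized subspace iteration builds a low-rank approximation of a large matrix
by applying the matrix and its transpose, in turn, to a thin Gaussian matrix.
Each multiplication is called a view. For an even number of views, the average
spectral error was bounded by Halko, Martinsson and Tropp \cite{hmt}. Bjarkason
\cite{bjarkason} formulated the method for any number of views $v\ge2$ and
proved the corresponding bound for odd $v$. That bound, the main theorem of
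\cite{bjarkason}, is the subject of this study.

\subsection{Motivation}

The proof in \cite{bjarkason} is a reduction to the two-view bound
\cite[Thm.~10.6]{hmt}, which contains nearly all of the difficulty. The proofs
of that bound known to us \cite{hmt,mt,wc} express the error through a Gaussian
matrix multiplied by the pseudoinverse of another. They then need a substantial
result from random matrix theory for each factor. Bounds in the Frobenius norm
are much easier, since they only ask for the mean of a trace. We show that
means of traces also suffice for the spectral norm, provided that the matrix is
shifted by a multiple of the identity before each new random vector is drawn.

\subsection{Contributions and outline of the paper}

Section~\ref{sec:prelim} fixes notation and collects the basic facts that are
used. Section~\ref{sec:standard} states Bjarkason's theorem and reviews what
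its known proofs require. Section~\ref{sec:new} presents a stronger bound,
deduces Bjarkason's theorem from it and describes the earlier ideas on which
the argument draws, chiefly the barrier method of \cite{bss,sv}. The complete
proof is in Appendix~\ref{sec:proof}. Its new part is the induction in
Lemmas~\ref{lem:shift} and~\ref{lem:norm}. No result from the cited works is
assumed in the proof.

\section{Preliminaries}\label{sec:prelim}

All matrices are real, $X^*$ is the transpose of $X$, and $\norm{\cdot}$ is the
Euclidean or spectral norm. A Gaussian matrix or vector has independent standard
normal entries. A Gaussian matrix has full rank almost surely. The orthogonal
projection of a Gaussian vector onto an independent subspace is, conditionally
on that subspace, a Gaussian vector in it. We need two scalar moments: for a
standard normal $\gamma$ and an integer $s\ge1$,
\begin{equation}\label{eq:moments}
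\E|\gamma|=\sqrt{2/\pi},\qquad \E\bigl[1/\chi^2_{s+2}\bigr]=1/s .
\end{equation}

Let $H\in\R^{n\times n}$ be symmetric positive definite and let $S$ be a nonzero
subspace. The \emph{compression} $H_S$ is the symmetric operator on $S$ whose
quadratic form is $x^*Hx$. We write $H_S^{-1}$ for its inverse on $S$. Clearly
$(H_T)_S=H_S$ when $S\subseteq T$, and $(H-\delta I)_S=H_S-\delta I$.

The norm and trace of $H_S^{-1}$ can be read from the ellipsoid
$\mathcal E=\{x\in S: x^*Hx\le1\}$:
\begin{equation}\label{eq:ellipsoid}
\norm{H_S^{-1}}=\max_{x\in\mathcal E}\norm{x}^2,\qquad
\tr H_S^{-1}=\sum_{i=1}^n\max_{x\in\mathcal E}x_i^2 .
\end{equation}
Indeed, let the columns of $Z$ be an orthonormal basis of $S$ and put
$X=Z(Z^*HZ)^{-1/2}$. Then $\mathcal E$ is the image of the unit ball under $X$.
The right-hand sides are therefore $\norm{X}^2$ and the sum of the squared row
norms of $X$, and $X^*X$ represents $H_S^{-1}$.

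For a hyperplane $S=g^\perp$ we have
\begin{equation}\label{eq:hyperplane}
\tr H_S^{-1}=\tr H^{-1}-\frac{g^*H^{-2}g}{g^*H^{-1}g}.
\end{equation}
To see this, let $M=H^{-1}-H^{-1}gg^*H^{-1}/(g^*H^{-1}g)$. This matrix is
symmetric and $Mg=0$, so its range lies in $S$. Also, $HMx-x$ is always a
multiple of $g$. Hence $M$ is $H_S^{-1}$ extended by zero.

\section{Standard error analysis}\label{sec:standard}

Let $A\in\R^{n_r\times n_c}$ have singular values
$\lambda_1\ge\lambda_2\ge\cdots$. Fix a target rank $p$ and an oversampling
parameter $l$ with $p+l\le\min(n_r,n_c)$, and let
$\Omega\in\R^{n_c\times(p+l)}$ be Gaussian. The sketch $Y$ and the error
$\varepsilon_v$ for $v\ge2$ views are as follows.
\begin{enumerate}
\item (\emph{Odd $v=2q+1$.}) $Y=(A^*A)^q\Omega$ and
$\varepsilon_v=\norm{A-AQQ^*}$.
\item (\emph{Even $v=2q+2$.}) $Y=(AA^*)^qA\Omega$ and
$\varepsilon_v=\norm{A-QQ^*A}$.
\end{enumerate}
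In both cases the columns of $Q$ are an orthonormal basis for the range of $Y$.
If $Y$ is rank deficient, further orthonormal columns may be appended.

\begin{theorem}[{Half-power scheme \cite[Thm.~4.1]{bjarkason}}]\label{thm:old}
For integers $p\ge2$, $l\ge2$ and $q\ge1$,
\[
\E[\varepsilon_{2q+1}]\le
\left[\left(1+\sqrt{\frac{p}{l-1}}\right)\lambda_{p+1}^{2q}
+\frac{\mathrm{e}\sqrt{p+l}}{l}
\Bigl(\sum_{j>p}\lambda_j^{4q}\Bigr)^{1/2}\right]^{1/(2q)}.
\]
\end{theorem}

When the citations in \cite{bjarkason} are followed back through \cite{hmt}, the
proof has five ingredients:
\begin{enumerate}
\item[(a)] a projector inequality, which reduces the problem to two views;
\item[(b)] a deterministic error bound in terms of $\Omega_2\Omega_1^\dagger$,
where $\Omega_1$ and $\Omega_2$ are the leading and trailing blocks of $\Omega$
in the basis of right singular vectors;
\item[(c)] Gordon's bound \cite{gordon} on the mean norm of a Gaussian matrix
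scaled on both sides, which is proved by comparing Gaussian processes;
\item[(d)] the mean squared Frobenius norm of $\Omega_1^\dagger$;
\item[(e)] the estimate $\E\norm{\Omega_1^\dagger}\le\mathrm{e}\sqrt{p+l}/l$,
found by integrating a tail bound that Chen and Dongarra \cite{cd} derived from
the Wishart eigenvalue density.
\end{enumerate}
Witten and Cand\`es \cite{wc} replaced (b) by a monotonicity argument, and
Martinsson and Tropp \cite{mt} treat this step with Schur complements. Both keep
(c) and (e), which are the deep steps.

Simpler analyses exist for other bounds. Tropp and Webber \cite[Sect.~2.4]{tw}
give, for example,
$\E[\varepsilon_2^2]\le\lambda_{p+1}^2+\frac{p}{l-1}\sum_{j>p}\lambda_j^2$,
together with a version for any number of views. For $l=p$ the coefficient of
the tail sum is then about one, whereas Theorem~\ref{thm:old} requires a
coefficient of order $1/p$. The sharp bounds of Epperly and Webber \cite{ew}
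concern the Frobenius norm.

\section{Simplified error analysis}\label{sec:new}

The following theorem treats odd and even numbers of views together. Its proof,
given in Appendix~\ref{sec:proof}, uses scalar versions of the easy steps (a)
and (d). A short induction takes the place of (b), (c) and (e).

\begin{theorem}[Spectral error for any number of views]\label{thm:new}
In the setting of section~\ref{sec:standard}, for integers $p\ge0$, $l\ge2$ and
$v\ge2$,
\[
\E\bigl[\varepsilon_v^{2(v-1)}\bigr]\le
\frac{\pi(2p+l)}{l^2}\sum_{j>p}\lambda_j^{2(v-1)} .
\]
\end{theorem}

\subsection{Recovering Theorem~\ref{thm:old}}

Take $v=2q+1$. Jensen's inequality and Theorem~\ref{thm:new} give
\[
\E[\varepsilon_{2q+1}]\le\bigl(\E[\varepsilon_{2q+1}^{4q}]\bigr)^{1/(4q)}
\le\left[\frac{\sqrt{\pi(2p+l)}}{l}
\Bigl(\sum_{j>p}\lambda_j^{4q}\Bigr)^{1/2}\right]^{1/(2q)}.
\]
Since $\pi(2p+l)<2\pi(p+l)<\mathrm{e}^2(p+l)$, this proves
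Theorem~\ref{thm:old}, even with its first term deleted. Taking $v=2q+2$ improves
the even-view bound of \cite{hmt}, quoted in \cite[Thm.~3.1]{bjarkason}, in the
same way.

\subsection{Link to random sections and barrier methods}

The proof bounds $\varepsilon_v^{2(v-1)}$ by $\norm{H_S^{-1}}$, where $H$ is
diagonal and $S$ is the orthogonal complement of $p+l$ Gaussian vectors. By
\eqref{eq:ellipsoid}, this is the squared radius of a random section of an
ellipsoid. Hinrichs et al.\ \cite[Thm.~3]{hknpu} bounded that radius with high
probability by a tail sum alone. Their bound takes $p$ to be about a quarter of
$p+l$, has the constant $221$, and uses estimates for the extreme singular values
of Gaussian matrices.

We use about $p+l/2$ of the vectors to bound the trace of the inverse
compression (Lemma~\ref{lem:trace}). This lemma is equivalent to the Frobenius
norm bound of \cite[Thm.~10.5]{hmt}. We prove it directly, using the familiar
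device of projecting one row away from the others, as in the negative second
moment identity of Tao and Vu \cite{tv}.

The remaining vectors gain a factor of order $1/l$ in the passage from trace to
norm (Lemma~\ref{lem:norm}). That statement is a mean-square form, for
ellipsoids, of the low $M^*$-estimate of Milman and of Pajor and
Tomczak-Jaegermann \cite{pt}. A passage from trace to norm by further sampling
also appears in \cite{kernel}, for randomly pivoted Cholesky.

Shifting a matrix while controlling the trace of its inverse is the barrier
method of Batson, Spielman and Srivastava \cite{bss}, and the last step of
Lemma~\ref{lem:shift} adapts their use of Cauchy--Schwarz. Srivastava and
Vershynin \cite{sv} applied the method to sums of random rank-one matrices. Their
shift depends on the new random vector and must itself be estimated. Here the
shift is explicit, it is fixed before the vector is drawn, and the trace is
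controlled only on average. This is enough because undoing the shift acts on the
norm of the inverse through the concave function $y\mapsto y/(1+\delta y)$.

\section{Conclusions}

We have proved Bjarkason's bound for all of its parameters, without Gaussian
comparison theorems, eigenvalue densities or tail estimates. The argument does
not depend on the parity of the number of views. It also shows that the separate
term in $\lambda_{p+1}$ can be removed from the bounds of \cite{bjarkason,hmt}
while the coefficient of the tail sum is reduced.

\appendix
\section{Proof of Theorem~\ref{thm:new}}\label{sec:proof}

We begin with the bound on the trace.

\begin{lemma}[Average trace]\label{lem:trace}
Let $H=\diag(\sigma_1^{-2},\dots,\sigma_n^{-2})$ with all $\sigma_j>0$. Let
$G\in\R^{n\times(p+s+1)}$ be Gaussian, where $p\ge0$, $s\ge1$ and $p+s+1<n$. Put
$S=\ker G^*$ and $\tau=\sum_{j>p}\sigma_j^2$. Then
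\[
\E\bigl[\tr H_S^{-1}\bigr]\le(1+p/s)\,\tau .
\]
\end{lemma}

\begin{proof}
We bound each term of the sum in \eqref{eq:ellipsoid}. Let
$\omega_1,\dots,\omega_n$ be the columns of $G^*$. Every $x\in\mathcal E$
satisfies
\[
\sum_j x_j\omega_j=0,\qquad \sum_j x_j^2/\sigma_j^2\le1 .
\]
In particular $x_i^2\le\sigma_i^2$, so the terms with $i>p$ contribute at most
$\tau$.

For $i\le p$, let $d$ be the component of $\omega_i$ orthogonal to the other
$p-1$ vectors among $\omega_1,\dots,\omega_p$. Then $\norm{d}^2\sim\chi^2_{s+2}$,
and $d$ is independent of the $\omega_j$ with $j>p$. Multiplying the first
relation by $d^*$ gives $x_i\norm{d}^2=-\sum_{j>p}x_j\,d^*\omega_j$. By
Cauchy--Schwarz and the second relation,
\[
\max_{x\in\mathcal E}x_i^2\le\norm{d}^{-4}\sum_{j>p}\sigma_j^2(d^*\omega_j)^2 .
\]
The right-hand side has mean $\tau\,\E[\norm{d}^{-2}]=\tau/s$, by
\eqref{eq:moments}.
\end{proof}

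Next we show that, on average, one random vector compensates for a shift of the
spectrum.

\begin{lemma}[One shift]\label{lem:shift}
Let $H\in\R^{n\times n}$ be symmetric positive definite, with $n\ge2$. Put
$\phi=\tr H^{-1}$ and $\delta=2/(\pi\phi)$. Then $K=H-\delta I$ is positive
definite and, for a Gaussian vector $g$,
\[
\E\bigl[\tr K_{g^\perp}^{-1}\bigr]\le\phi .
\]
\end{lemma}

\begin{proof}
By rotation invariance we may take $H=\diag(h_1,\dots,h_n)$. Since
$h_i\ge1/\phi>\delta$, the matrix $K$ is positive definite. Write
$\nu_i=1/(h_i-\delta)$ and $\theta=\sum_i\nu_i=\E[g^*K^{-1}g]$. By
\eqref{eq:moments} and Cauchy--Schwarz,
\[
\frac2\pi=(\E|g_i|)^2\le\theta\;\E\left[\frac{g_i^2}{g^*K^{-1}g}\right].
\]
Applying \eqref{eq:hyperplane} to $K$ therefore gives
\begin{equation}\label{eq:drop}
\E\bigl[\tr K_{g^\perp}^{-1}\bigr]\le\theta-\frac{2}{\pi\theta}\sum_i\nu_i^2 .
\end{equation}
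Since $h_i\nu_i=1+\delta\nu_i$, a second use of Cauchy--Schwarz gives
\[
\theta^2\le\Bigl(\sum_i\frac1{h_i}\Bigr)\Bigl(\sum_ih_i\nu_i^2\Bigr)
=\phi\theta+\frac2\pi\sum_i\nu_i^2 .
\]
Dividing by $\theta$ shows that the right-hand side of \eqref{eq:drop} is at
most $\phi$.
\end{proof}

\begin{lemma}[From trace to norm]\label{lem:norm}
Let $H\in\R^{n\times n}$ be symmetric positive definite and let $S$ be the
orthogonal complement of $m$ independent Gaussian vectors, where $0\le m<n$. Then
\[
\E\norm{H_S^{-1}}\le\frac{\tr H^{-1}}{1+2m/\pi}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, for all $n$ and $H$ at once. The case $m=0$ is
$\norm{H^{-1}}\le\tr H^{-1}$. For $m\ge1$, take $\phi$, $\delta$ and $K$ from
Lemma~\ref{lem:shift} and put $c=1+2(m-1)/\pi$. Condition on the first vector
$g$. Inside $g^\perp$, the subspace $S$ is the orthogonal complement of the
projections of the other $m-1$ vectors. The induction hypothesis for
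$K_{g^\perp}$, followed by Lemma~\ref{lem:shift}, yields
\[
\E\norm{K_S^{-1}}\le\frac1c\,\E\bigl[\tr K_{g^\perp}^{-1}\bigr]\le\frac\phi c .
\]
Since $H_S=K_S+\delta I$, we have $\norm{H_S^{-1}}=f(\norm{K_S^{-1}})$ with
$f(y)=y/(1+\delta y)$. This function is increasing and concave for $y\ge0$. By
Jensen's inequality,
\[
\E\norm{H_S^{-1}}\le f(\phi/c)=\frac{\phi}{c+\delta\phi}
=\frac{\phi}{1+2m/\pi}.\qedhere
\]
\end{proof}

It remains to relate the error to a compression and to divide the random vectors
between Lemmas~\ref{lem:trace} and~\ref{lem:norm}.

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Put $t=v-1$ and let $n$ be the rank of $A$, which we may assume is positive. Let
$A=U\Lambda V^*$ be the compact SVD, with
$\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. The matrix $G=V^*\Omega$ is Gaussian,
and $Y=W\Lambda^tG$, where $W=V$ for odd $v$ and $W=U$ for even $v$. In both
cases $\varepsilon_v=\norm{\Lambda W^*w}$ for some $w$ with $\norm{w}\le1$ and
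$Q^*w=0$. Then $Y^*w=0$, so $z=W^*w$ satisfies
\[
\varepsilon_v=\norm{\Lambda z},\qquad\norm{z}\le1,\qquad G^*\Lambda^tz=0 .
\]
If $n\le p+l$, then $G^*$ is almost surely injective and $\varepsilon_v=0$.

Suppose that $n>p+l$, and put $H=\Lambda^{-2t}$ and $S=\ker G^*$. The vector
$x=\Lambda^tz$ lies in $S$ and $x^*Hx=\norm{z}^2\le1$. Jensen's inequality with
weights $z_j^2$ (any remaining weight is placed at zero) and
\eqref{eq:ellipsoid} give
\[
\varepsilon_v^{2t}=\Bigl(\sum_j\lambda_j^2z_j^2\Bigr)^t
\le\sum_j\lambda_j^{2t}z_j^2=\norm{x}^2\le\norm{H_S^{-1}} .
\]

Let $s=\lfloor l/2\rfloor\ge1$ and $m=l-s-1\ge0$. Let $T$ be the orthogonal
complement of the first $p+s+1$ columns of $G$, so that $\dim T>m$. Conditionally
on these columns, apply Lemma~\ref{lem:norm} to $H_T$ and the projections onto
$T$ of the last $m$ columns. Then apply Lemma~\ref{lem:trace} with
$\sigma_j=\lambda_j^t$. This gives
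\[
\E[\varepsilon_v^{2t}]\le\frac{\E[\tr H_T^{-1}]}{1+2m/\pi}
\le\frac{\pi}{2}\cdot\frac{p+s}{s(m+\pi/2)}\sum_{j>p}\lambda_j^{2t}.
\]
Finally, $p+s\le(2p+l)/2$ and
\[
s(m+\pi/2)\ge s(l-s)+\frac s2\ge\frac{l^2-1}{4}+\frac12>\frac{l^2}{4},
\]
so the coefficient of the sum is at most $\pi(2p+l)/l^2$.
\end{proof}

\end{document}
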